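\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Non-stationary products without strong irreducibility]{Strong laws for non-stationary random matrix products without strong irreducibility}
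\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_n$ be a product of $n$ independent $\SL(d,\R)$ matrices whose distributions vary in a compact family. Assuming that no single proper subspace has a deterministic image, we prove that $\log\|T_n\|$ almost surely differs from its expectation by $o(n^{1/p})$, $1\le p<2$, under a uniform logarithmic tail condition of order $p$. This condition is also necessary if the law is to hold for every sequence of distributions from the family. The non-stationary Furstenberg Theorem of Gorodetski and Kleptsyn gives $o(n)$, needs an exponential moment, and excludes finite unions of subspaces and measures with deterministic images. Under the same single-subspace assumption we also obtain nearly Gaussian large deviation bounds (with an exponential moment) and a criterion for uniform exponential growth (with the tail condition of order one).
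\end{abstract}

\maketitle

\section{Introduction}

The law of large numbers for products of i.i.d.\ random matrices is due to Furstenberg and Kesten~\cite{FKe}. Furstenberg~\cite{Fu} showed that for $\SL(d,\R)$ matrices the limit, the Lyapunov exponent, is positive if the closed group they generate is non-compact and strongly irreducible, that is, preserves no finite union of proper subspaces. By the work of Furstenberg and Kifer~\cite{FKi}, plain irreducibility is enough for every fixed vector to grow at the same rate as the norm. These results need only a finite first moment of $\log\|A\|$.

For matrices that are independent but not identically distributed there is no stationary measure and no ergodic theorem, and the law of large numbers can fail even for uniformly bounded matrices~\cite[Appendix~A]{GK}. To recall what is known, let $\bK$ be a weakly compact set of probability measures on $\SL(d,\R)$, $d\ge2$. Given $\mu_1,\mu_2,\ldots\in\bK$, take independent matrices $A_j$ with laws $\mu_j$, and put
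\[
T_n=A_n\cdots A_1,\qquad L_n=\E\log\|T_n\|.
\]
A subspace of $\R^d$ is called proper if it is neither $0$ nor $\R^d$.

\begin{theorem*}[Gorodetski and Kleptsyn {\cite[Theorem 1.1]{GK}}]
Suppose that $\bK$ satisfies:
\begin{itemize}
\item \textbf{(finite moment condition)} $\sup_{\mu\in\bK}\int\|A\|^\gamma\,d\mu<\infty$ for some $\gamma>0$;
\item \textbf{(measures condition)} no $\mu\in\bK$ admits probability measures $\nu,\nu'$ on $\RP^{d-1}$ with $A_*\nu=\nu'$ for $\mu$-a.e.\ $A$;
\item \textbf{(spaces condition)} no $\mu\in\bK$ admits finite unions $U,U'$ of proper subspaces with $AU=U'$ for $\mu$-a.e.\ $A$.
\end{itemize}
Then $L_n\ge\lambda n$ for some $\lambda=\lambda(\bK)>0$, and $\log\|T_n\|-L_n=o(n)$ almost surely.
\end{theorem*}

This theorem and the large deviation estimate behind it were applied to Anderson localization in~\cite{GK2}. Exponential growth was also proved by Goldsheid~\cite{Go}, who allows Markov dependence. Later work obtained finer limit theorems in settings where the projective action contracts. Gorodetski, Kleptsyn and Monakov~\cite{GKM} proved a central limit theorem for $d=2$, under the measures condition and a logarithmic moment of sufficiently high order. Hafouta~\cite{H1,H2} proved Gaussian concentration, Berry--Esseen bounds and further limit theorems for uniformly bounded matrices that contract the projective space on average.

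Here we strengthen the law of large numbers itself. We remove the measures condition, replace finite unions by single subspaces, find the exact tail condition, and obtain the rates of the Marcinkiewicz--Zygmund law~\cite{MZ}. No contraction is assumed. For i.i.d.\ strongly irreducible and proximal products, such rates were proved by Cuny, Dedecker and Jan~\cite{CDJ}.

\subsection{The strong law and large deviations}

Write $\bK^{*k}$ for the set of convolutions $\mu_k*\dots*\mu_1$ with all $\mu_i\in\bK$. We use two assumptions:
\begin{itemize}
\item \textbf{(single space condition)} for some $k\ge1$, no $\mu\in\bK^{*k}$ admits proper subspaces $V,V'$ with $AV=V'$ for $\mu$-a.e.\ $A$;
\item \textbf{($p$-tail condition)}
\[
\int_0^\infty x^{p-1}\sup_{\mu\in\bK}\mu\{A:\log\|A\|>x\}\,dx<\infty .
\]
\end{itemize}
The first follows from the spaces condition, and the second follows, for every $p$, from the finite moment condition. For finite $\bK$, the second just says that $\log\|A\|\in L^p(\mu)$ for all $\mu\in\bK$.

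\begin{theorem}\label{t:main}
Let $\bK$ be compact and satisfy the single space condition, and let $1\le p<2$.
\begin{enumerate}
\item[(a)] If the $p$-tail condition holds, then for any $\mu_1,\mu_2,\ldots\in\bK$ and any unit vector $v$, almost surely
\[
\lim_{n\to\infty}\frac{\log\|T_n\|-L_n}{n^{1/p}}=0,
\qquad
\lim_{n\to\infty}\frac{\log|T_nv|-L_n}{n^{1/p}}=0 .
\]
Both limits also hold in $L^1$, uniformly in $(\mu_j)$ and $v$.
\item[(b)] If the $p$-tail condition fails, then for some $\mu_1,\mu_2,\ldots\in\bK$ there is no non-random sequence $\Lambda_n$ with $\log\|T_n\|-\Lambda_n=o(n^{1/p})$ almost surely.
\end{enumerate}
\end{theorem}

The large deviation estimate \cite[Theorem 1.3]{GK} extends as well, and its exponent can be taken almost quadratic in $\eps$.

\begin{theorem}[Large Deviations]\label{t:LD}
Let $\bK$ be compact and satisfy the single space and finite moment conditions. For every $q>2$ there are $C,\kappa>0$ such that for all $\mu_1,\mu_2,\ldots\in\bK$, all $n\ge1$ and all $0<\eps\le1$,
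\[
\Prob\big(\,\big|\log\|T_n\|-L_n\big|>\eps n\big)\le Ce^{-\kappa\eps^qn}.
\]
The same bound holds with $|T_nv|$ in place of $\|T_n\|$, for every unit vector $v$.
\end{theorem}

\begin{remark}
Theorem~\ref{t:main}(a) is false for $p=2$, and Theorem~\ref{t:LD} is false for $q<2$; see Example~\ref{ex:2}. We do not know whether Theorem~\ref{t:LD} holds for $q=2$. The single space condition with $k=1$ is optimal in the following sense: it is necessary for the law for vectors to survive multiplication of all the matrices by an arbitrary fixed matrix (Proposition~\ref{p:opt}).
\end{remark}

\subsection{A criterion for exponential growth}

The measures condition is not needed for the strong law. It is known to be sufficient for linear growth of $L_n$ \cite[Theorem 1.5]{GK}, and Theorem~\ref{t:main} yields a converse.

\begin{theorem}\label{t:growth}
Let $\bK$ be compact and satisfy the single space and $1$-tail conditions. The following are equivalent:
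\begin{enumerate}
\item[(i)] there are $\lambda>0$ and $n_0$ such that $L_n\ge\lambda n$ for all $n\ge n_0$ and all $\mu_1,\dots,\mu_n\in\bK$;
\item[(ii)] for some $k$, the set $\bK^{*k}$ satisfies the measures condition.
\end{enumerate}
\end{theorem}

\subsection{The fluctuation estimate}

The proof in \cite{GK} rests on subspaces avoidance: the probability that $T_nv$ lies in a given hyperplane tends to zero. Under the single space condition this is false. In Example~\ref{ex:2} that probability equals $1/2$ for all $n\ge1$. We will only use that it stays away from one.

For $A\in\GL(d,\R)$ put $\zeta(A)=\log\max(\|A\|,\|A^{-1}\|)$. The next statement does not involve a compact family.

\begin{theorem}[Fluctuation Estimate]\label{t:fluct}
Let $A_1,A_2,\ldots$ be independent random matrices in $\GL(d,\R)$. Let $1<r<2$, $0<c\le1/e$ and $a=\log(1/c)$. Assume:
\begin{itemize}
\item \textbf{(uniform irreducibility)} for all $j$ and all unit vectors $v,f$,
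\begin{equation}\label{e:UI}
\Prob\big(\zeta(A_j)\le a,\ |\langle f,A_jv\rangle|\ge c\big)\ge c;
\end{equation}
\item \textbf{(domination)} there is an integrable random variable $\eta\ge a$ such that $\Prob(\zeta(A_j)>x)\le\Prob(\eta>x)$ for all $j$ and $x$.
\end{itemize}
Put $\omega(R)=\E\min\{\eta/R,(\eta/R)^r\}$, and define $\phi(n)$ by $n\,\omega(\phi(n))=1$. Then there is $C=C(c,r)$ such that for all $n\ge1$ and all unit vectors $v$,
\[
\E\big|\log\|T_n\|-L_n\big|+\E\big|\log|T_nv|-L_n\big|\le C\phi(n).
\]
\end{theorem}

The function $\omega$ decreases continuously from $\infty$ to $0$, so $\phi$ is well defined and increasing. Note that $\phi(n)\le(n\,\E\eta^r)^{1/r}$.

\subsection{Sketch of the proof and structure of the paper}

Push a unit vector $v_t$ forward from time $0$, and pull a unit vector $f_t$ back from time $n$ by the transposed matrices. The increments of
\[
\delta_t=-\log|\langle f_t,v_t\rangle|
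\]
are the differences between the logarithmic growths of these two vectors. Hence two vectors driven by the same matrices grow by nearly the same amount for as long as $\delta_t$ stays small for both. By uniform irreducibility, one independent step makes $\delta_t$ small for both with probability at least $c^2$.

This leads to an alternative at every scale $R$. Suppose that $\delta_t$ is unlikely to climb from a bounded value to the height $R$. Then a coupling shows that the past hardly affects the expected future growth, and fluctuations add up as they do for a martingale. Otherwise, there is a time interval on which $\delta_t$ is of order $R$ with a definite probability. For fixed $t$ these events are disjoint for well separated scales. So along a nested sequence of intervals the second case occurs a bounded number of times, and costs only a constant factor.

Several ingredients are borrowed. A short random block is used to prevent cancellation in \cite{GK}, and the deterministic form of inequality~\eqref{e:QM} below is the quasi-multiplicativity of irreducible families~\cite{Fe}. The identity for the increments of $\delta_t$ is the one behind the central limit theorem of Benoist and Quint~\cite{BQ}. Lemma~\ref{l:max} is modelled on the inequalities of Ottaviani and Hoffmann-J{\o}rgensen~\cite{HJ}, and coupling by repeated attempts goes back to Doeblin. To our knowledge, the alternative above and the count of scales are new.

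In Section~\ref{s:irr} we derive uniform irreducibility from the single space condition, state the key Proposition~\ref{p:key}, and prove a maximal inequality. In Section~\ref{s:laws} we deduce Theorems~\ref{t:main}, \ref{t:LD} and~\ref{t:growth}. Proposition~\ref{p:key} is proved in Section~\ref{s:scales}. Appendix~\ref{a:ex} contains the examples.

\section{Uniform irreducibility}\label{s:irr}

\subsection{Leaving a hyperplane}

\begin{lemma}\label{l:UI}
Let $\bK$ be compact and satisfy the single space condition. There are $k_0\ge1$ and $c\in(0,1/e]$ such that every random matrix with law in $\bK^{*k_0}$ satisfies~\eqref{e:UI}.
\end{lemma}

\begin{proof}
Take $k$ from the single space condition and let $k_0=k(d-1)$. Write $\mu\in\bK^{*k_0}$ as $\mu^{(d-1)}*\dots*\mu^{(1)}$ with $\mu^{(i)}\in\bK^{*k}$. Given unit vectors $v,f$, let $V_0=\R v$, and let $V_i$ be the span of the subspaces $AV_{i-1}$, $A\in\supp\mu^{(i)}$. If $\dim V_i=\dim V_{i-1}$, then $AV_{i-1}=V_i$ for all these $A$, which forces $V_{i-1}=\R^d$. Thus $V_{d-1}=\R^d$, and $\langle f,Av\rangle\ne0$ for some $A\in\supp\mu$.

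Consequently the function $g(A)=e^{-2\zeta(A)}|\langle f,Av\rangle|$ has a positive $\mu$-integral. We have $g(A)\le e^{-\zeta(A)}\le1$, and the integral is continuous in $(\mu,v,f)$. By compactness it is at least $2c$ for some $c\in(0,1/e]$ independent of $(\mu,v,f)$. Hence $\mu\{g\ge c\}\ge c$. Finally, $g(A)\ge c$ implies both $\zeta(A)\le\log(1/c)$ and $|\langle f,Av\rangle|\ge c$.
\end{proof}

If a random matrix $A$ satisfies \eqref{e:UI}, then for all fixed matrices $B,B'$ and vectors $w$,
\begin{equation}\label{e:QM}
\Prob\big(|BAw|\ge c\|B\|\,|w|\big)\ge c,
\qquad
\Prob\big(\|BAB'\|\ge c\|B\|\,\|B'\|\big)\ge c.
\end{equation}
Indeed, if $f$ is a unit vector most expanded by $B$, then $|Bx|\ge\|B\|\,|\langle f,x\rangle|$ for all $x$. This gives the first bound. For the second, take for $w$ the image under $B'$ of its most expanded unit vector.

\subsection{Fluctuations on an interval}\label{ss:not}

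For the rest of this section the assumptions of Theorem~\ref{t:fluct} are in force. Intervals $I=[s,s']$ consist of non-negative integers, and $|I|=s'-s$. Let $\mF_t=\sigma(A_1,\dots,A_t)$, $\zeta_j=\zeta(A_j)$ and $T_{s,t}=A_t\cdots A_{s+1}$, with $T_{s,s}$ the identity. Fix an arbitrary unit vector $v_0$, and put
\[
v_t=\frac{T_tv_0}{|T_tv_0|},\qquad \ell(t)=\E\log|T_tv_0|,\qquad S_t=\log|T_tv_0|-\ell(t).
\]
Write $\ell(s,t)=\ell(t)-\ell(s)$, and define
\[
\xi(s,t)=\log\|T_{s,t}\|-\ell(s,t),\qquad
\sigma(I)=\max_{s,t\in I,\ s\le t}\E|\xi(s,t)|.
\]
Large matrices will be accounted for by the sums
\[
Z_{[s,s']}(R)=\sum_{s<j\le s'}\zeta_j\Ind_{\zeta_j>R}.
\]
The definition of $\omega$ and the domination assumption give
\begin{gather}
x\,\omega(R)\le\omega(R/x)\le x^r\omega(R)\qquad(x\ge1),\label{e:w1}\\
\E Z_I(R)\le R\,|I|\,\omega(R),\qquad \Prob(Z_I(R)\ne0)\le|I|\,\omega(R).\label{e:w2}
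\end{gather}
Also, since $\eta\ge a$ and $\E\eta\le R+R\,\omega(R)$,
\begin{equation}\label{e:w3}
\omega(R)\le1\quad\Longrightarrow\quad a\le R\ \text{ and }\ |\ell(j-1,j)|\le\E\zeta_j\le2R\ \text{ for all } j.
\end{equation}

\begin{prop}\label{p:key}
There is $C_*=C_*(c,r)\ge1$ such that $\sigma(I)\le C_*\phi(|I|)$ for every interval $I$ with $|I|\ge1$.
\end{prop}

The proof is given in Section~\ref{s:scales}.

\begin{proof}[Deduction of Theorem~\ref{t:fluct}]
Take $v_0=v$. We have $\E\big|\log\|T_n\|-\ell(n)\big|\le C_*\phi(n)$, and therefore
\begin{equation}\label{e:Ll}
0\le L_n-\ell(n)\le C_*\phi(n).
\end{equation}
The variable $\log\|T_n\|-\log|T_nv|$ is non-negative with mean $L_n-\ell(n)$. The theorem follows by the triangle inequality.
\end{proof}

\subsection{A maximal inequality}

Call an interval $I$ with $|I|\ge1$ \emph{$R$-tame} if $\sigma(I)\le R$ and $|I|\,\omega(R)\le1$. For $I=[s,s']$ and unit vectors $v,f$, let
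\[
X_I(v)=\max_{t\in I}\big|\log|T_{s,t}v|-\ell(s,t)\big|,
\qquad
X^*_I(f)=\max_{t\in I}\big|\log|T_{t,s'}^*f|-\ell(t,s')\big|,
\]
where $T^*$ is the transpose of $T$. The next lemma does not use Proposition~\ref{p:key}.

\begin{lemma}\label{l:max}
There is $C_1=C_1(c)$ such that for every $R$-tame interval $I$, every unit vector $v$ and every $x\ge0$,
\[
\Prob\big(X_I(v)>xR+Z_I(R)\big)\le C_1e^{-x/C_1},\qquad \E X_I(v)\le C_1R.
\]
The same bounds hold for $X_I^*(f)$.
\end{lemma}

\begin{proof}
Reversing the order of the matrices in $I$ and transposing them preserves \eqref{e:UI}, the variables $\zeta_j$ and the norms of products. The argument below uses only these data, additivity of $\ell(\cdot,\cdot)$, and the bounds $\E|\xi|\le R$ and \eqref{e:w3}. It is therefore symmetric, and it suffices to treat $X_I(v)$.

Let $y=5+16/c^2$, and let $[s,s']$ be any subinterval of $I$ with $s<s'$. We first show that
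\begin{equation}\label{e:ott}
\Prob\Big(\max_{s\le t\le s'}\xi(s,t)>yR\Big)\le\frac c8,
\qquad
\Prob\Big(\max_{s\le t\le s'}\xi(t,s')>yR\Big)\le\frac c8 .
\end{equation}
Let $\tau$ be the first $t\ge s$ with $\xi(s,t)>yR$. Condition on $\mF_t$, on the event $\tau=t<s'$. By Markov's inequality, $\xi(t+1,s')\ge-2R$ with probability at least $1/2$. Given also $T_{t+1,s'}$, by \eqref{e:QM} and \eqref{e:w3} we have
\[
\xi(s,s')\ge\xi(s,t)+\xi(t+1,s')-3R
\]
with probability at least $c$. Including the trivial case $\tau=s'$, we get
\[
\tfrac c2\,\Prob(\tau\le s')\le\Prob\big(\xi(s,s')>(y-5)R\big)\le c^2/16 .
\]
This proves the first bound in \eqref{e:ott}, and the second follows by symmetry.

In the same way, for any unit vector $w$, with probability at least $c/2$,
\[
\log|T_{s,s'}w|-\ell(s,s')\ge\xi(s+1,s')-3R\ge-5R.
\]
If this happens and neither event in \eqref{e:ott} does, then for all $t\in[s,s']$,
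\[
-(y+5)R\le-5R-\xi(t,s')\le\log|T_{s,t}w|-\ell(s,t)\le\xi(s,t)\le yR .
\]
Thus
\begin{equation}\label{e:stay}
\Prob\big(X_{[s,s']}(w)\le(y+5)R\big)\ge c/4 .
\end{equation}

Now let $I=[s,s']$ and $G_t=\log|T_{s,t}v|-\ell(s,t)$. Put $\tau_0=s$, and let $\tau_{i+1}$ be the first $t\in(\tau_i,s']$ with $|G_t-G_{\tau_i}|>(y+5)R$, if there is one. Let $\rho$ be the last index for which $\tau_\rho$ is defined. Applying \eqref{e:stay} conditionally at the stopping times $\tau_i$ gives $\Prob(\rho\ge m)\le(1-c/4)^m$. The step of $G$ at a time $j$ is at most $3R+\zeta_j\Ind_{\zeta_j>R}$ in absolute value. Hence
\[
X_I(v)\le(\rho+1)(y+8)R+Z_I(R).
\]
This proves the tail bound. The bound on the mean follows from it and \eqref{e:w2}, after enlarging $C_1$.
\end{proof}

By conditioning, the lemma also applies to random vectors $v$ and $f$ that are independent of $A_{s+1},\dots,A_{s'}$.

\section{Strong law, large deviations and growth}\label{s:laws}

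In this section we assume Proposition~\ref{p:key}. Constants $C$ may depend on $\bK$, $p$ and $q$, but not on the sequence $(\mu_j)$ or on $v$.

We first reduce Theorems~\ref{t:main}(a) and~\ref{t:LD} to the setting of Theorem~\ref{t:fluct}. Take $k_0$ and $c$ from Lemma~\ref{l:UI}. The products $A_{k_0(i+1)}\cdots A_{k_0i+1}$ are independent and satisfy~\eqref{e:UI}. The function $x\mapsto\sup_{\mu\in\bK}\mu\{\zeta(A)>x\}$ is non-increasing, right-continuous and tends to zero, so it is the tail of a random variable. Let $\eta$ be $a$ plus the sum of $k_0$ independent copies of this variable. Then $\eta$ stochastically dominates each sum
\begin{equation}\label{e:rem}
\zeta(A_{k_0i+1})+\dots+\zeta(A_{k_0(i+1)}),
\end{equation}
and hence the value of $\zeta$ on the corresponding product. On $\SL(d,\R)$ we have $\zeta(A)\le(d-1)\log\|A\|$. So $\E\eta^p<\infty$ under the $p$-tail condition, and $\eta$ has an exponential moment under the finite moment condition.

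For $k_0i\le n<k_0(i+1)$, replacing $n$ by $k_0i$ changes $\log\|T_n\|$ and $\log|T_nv|$ by at most \eqref{e:rem}, and changes $L_n$ by at most $\E\eta$. These errors are bounded in $L^1$ and are almost surely $o(n^{1/p})$ by the Borel--Cantelli lemma. In the case of Theorem~\ref{t:LD} they exceed $\eps n/2$ with probability at most $Ce^{-\eps n/C}$. It is therefore enough to prove both theorems for the grouped sequence. In these two proofs we denote it again by $(A_j)$, and use the notation of Section~\ref{ss:not} with $v_0=v$.

Let $k\ge1$ and $R\ge C_*\phi(k)$. By Proposition~\ref{p:key}, every interval of length $k$ is $R$-tame. Apply Lemma~\ref{l:max} to $[(i-1)k,ik]$ and the vector $v_{(i-1)k}$, and sum over $i$. This gives
\begin{equation}\label{e:blocks}
\max_{t\le mk}|S_t|\le R\sum_{i=1}^mY_i+Z_{[0,mk]}(R),
\end{equation}
where $Y_i\ge0$ is $\mF_{ik}$-measurable and $\Prob(Y_i>x\mid\mF_{(i-1)k})\le C_1e^{-x/C_1}$. To pass from vectors to norms we use the standard basis $e_1,\dots,e_d$ and the inequality
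\begin{equation}\label{e:basis}
\max_i|T_ne_i|\le\|T_n\|\le\sqrt d\,\max_i|T_ne_i|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Fix $r\in(p,2)$. Since $\min(x,x^r)\le x^p$, dominated convergence gives $R^p\omega(R)\to0$ as $R\to\infty$. Hence $\phi(n)=o(n^{1/p})$, and the uniform $L^1$ convergence follows from Theorem~\ref{t:fluct}.

For $p>1$ we also need the bound
\begin{equation}\label{e:l2}
\sum_{l\ge0}\big(2^{-l/p}\phi(2^l)\big)^2<\infty .
\end{equation}
Put $y_l=2^l\omega(2^{l/p})$. Summing geometric series separately over $2^{l/p}\le\eta$ and $2^{l/p}>\eta$ gives $\sum_ly_l\le C\,\E\eta^p$; here $1<p<r$ is used. If $y_l\le1$, then $\omega(y_l^{1/r}2^{l/p})\le2^{-l}$ by \eqref{e:w1}, that is, $2^{-l/p}\phi(2^l)\le y_l^{1/r}$. As $r<2$, this proves \eqref{e:l2}.

Let $n=2^l$. Take $k=n$ if $p>1$, and $k=2^{\lfloor l/2\rfloor}$ if $p=1$. Put $m=n/k$ and $R=C_*\phi(k)$. In both cases
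\begin{equation}\label{e:choice}
mR=o(n^{1/p}),\qquad \sum_l mR^2n^{-2/p}<\infty .
\end{equation}
For $p>1$ the series is \eqref{e:l2}, and for $p=1$ its terms are $O(k/n)$.

The sum $\sum_{i\le m}Y_i$ in \eqref{e:blocks} is at most $Cm$ plus a martingale with variance at most $Cm$. By \eqref{e:choice}, Chebyshev's inequality and the Borel--Cantelli lemma, $R\sum_{i\le m}Y_i=o(n^{1/p})$ almost surely as $l\to\infty$.

To handle the last term of \eqref{e:blocks}, note that, since $p<2$,
\begin{equation}\label{e:trunc}
\sum_l2^l\,\E\min\{2^{-l/p}\eta,1\}^2\le C\,\E\eta^p<\infty .
\end{equation}
In particular $\sum_l2^l\,\Prob(\eta>2^{l/p})<\infty$. So almost surely, for all large $l$, the sum $Z_{[0,n]}(R)$ equals
\[
Z'=\sum_{j\le n}\zeta_j\Ind_{R<\zeta_j\le n^{1/p}} .
\]
By \eqref{e:w2} we have $\E Z'\le mR$. By independence, the variance of $n^{-1/p}Z'$ is at most the $l$-th term of \eqref{e:trunc}. Hence $Z'=o(n^{1/p})$ almost surely.

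We have shown that $\max_{t\le2^l}|S_t|=o(2^{l/p})$, so $S_n=o(n^{1/p})$ almost surely along all integers $n$. Together with \eqref{e:Ll} this proves the law for vectors. The law for norms follows from \eqref{e:basis}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:LD}]
Let $r=q/(q-1)\in(1,2)$. In \eqref{e:blocks} we may take $R=C_2k^{1/r}$, where $C_2=C_*(\E\eta^r)^{1/r}\ge1$. Fix $\theta>0$ so small that $\E(e^{2\theta Y_i}\mid\mF_{(i-1)k})\le C$ and $\E\eta^2e^{2\theta\eta}<\infty$. Since $R^2\ge k\ge1$,
\[
\E\exp\big(2\theta\zeta_j\Ind_{\zeta_j>R}/R\big)\le1+R^{-2}\,\E\eta^2e^{2\theta\eta}\le1+C/k .
\]
Take $m=\lceil n/k\rceil$. By \eqref{e:blocks} and the Cauchy--Schwarz inequality, $\E e^{\theta|S_n|/R}\le e^{Cm}$. Therefore
\[
\Prob\big(|S_n|>\eps n/2\big)\le\exp\Big(C+\frac nk\Big(C-\frac{\theta\eps k^{1/q}}{2C_2}\Big)\Big).
\]
Choose $k=\lceil(D/\eps)^q\rceil$ with a large constant $D$. The right hand side is then at most $e^{C-n/k}\le e^{C-\kappa\eps^qn}$.

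By \eqref{e:Ll}, $|L_n-\ell(n)|+\log\sqrt d\le Cn^{1/r}$. This is at most $\eps n/2$ when $\eps^qn\ge(2C)^q$, and in that range both claims follow, using \eqref{e:basis}. For the remaining $n$ they hold trivially once the prefactor is enlarged.
\end{proof}

We now return to the original, ungrouped sequence.

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Failure of the $p$-tail condition means that
\[
\sum_i\sup_{\mu\in\bK}\mu\{\log\|A\|>i^{1/p}\}=\infty .
\]
Let $n_i=i(k_0+1)$. Choose $\mu_{n_i}\in\bK$ so that the numbers $\pi_i=\mu_{n_i}\{\log\|A\|>i^{1/p}\}$ have infinite sum, and choose the other $\mu_j\in\bK$ arbitrarily. Put $D_i=\log\|T_{n_i}\|-\log\|T_{n_{i-1}}\|$. We have $T_{n_i}=A_{n_i}BT_{n_{i-1}}$ with independent factors, and the law of $B$ lies in $\bK^{*k_0}$. By Lemma~\ref{l:UI} and \eqref{e:QM},
\[
\Prob\big(D_i>i^{1/p}-a\mid\mF_{n_{i-1}}\big)\ge c\,\pi_i .
\]
By the conditional Borel--Cantelli lemma, almost surely $D_i>i^{1/p}-a$ infinitely often.

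Suppose that $\log\|T_n\|-\Lambda_n=o(n^{1/p})$ almost surely. Then $D_i-(\Lambda_{n_i}-\Lambda_{n_{i-1}})=o(i^{1/p})$ almost surely. The compact set $\bK$ is tight, so the sequence $(D_i)$ is tight. This forces $\Lambda_{n_i}-\Lambda_{n_{i-1}}=o(i^{1/p})$. Hence $D_i=o(i^{1/p})$ almost surely, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:growth}]
Theorem 1.5 of \cite{GK} states the following. If a compact set of measures on $\SL(d,\R)$ satisfies the measures condition, and $\log\|A\|$ is integrable for each of its members, then there is $\lambda>0$ such that $L_n\ge\lambda n$ for all $n$ and all sequences from this set. Applied to $\bK^{*k}$, it shows that (ii) implies (i), because the differences $|L_{n+1}-L_n|$ are uniformly bounded.

Suppose that (ii) fails. For every $n$ there are then $\mu_1,\dots,\mu_n\in\bK$ and probability measures $\nu,\nu'$ on $\RP^{d-1}$, all depending on $n$, with $(T_n)_*\nu=\nu'$ almost surely. Represent points of $\RP^{d-1}$ by unit vectors. If $w=T_nv/|T_nv|$, then $|T_n^{-1}w|=|T_nv|^{-1}$. So almost surely
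\[
\int\log|T_nv|\,d\nu(v)+\int\log|T_n^{-1}w|\,d\nu'(w)=0 .
\]
The image of $\bK$ under $A\mapsto A^{-1}$ is compact and satisfies the single space and $1$-tail conditions. Take expectations, and apply the uniform $L^1$ statement of Theorem~\ref{t:main}(a) to both families. This gives $L_n+\E\log\|T_n^{-1}\|=o(n)$. Both terms are non-negative, so (i) fails.
\end{proof}

\section{Coupling and counting the scales}\label{s:scales}

This section proves Proposition~\ref{p:key}. We work under the assumptions of Theorem~\ref{t:fluct}, with the notation of Section~\ref{ss:not}. Constants $C$ now depend only on $c$. Fix an integer $N$, sufficiently large in terms of $c$ and $r$, and put
\[
h=(\log N)^2,\qquad M=N^5 .
\]

\subsection{The angle between the past and the future}

Fix a horizon $n$. Let $f_n$ be uniformly distributed on the unit sphere and independent of everything else. For $t\le n$ put
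\[
f_t=\frac{T_{t,n}^*f_n}{|T_{t,n}^*f_n|},\qquad
S_t^*=\log|T_{t,n}^*f_n|-\ell(t,n),\qquad
\delta_t=-\log|\langle f_t,v_t\rangle|\ge0 .
\]
The number $\langle T_{t,n}^*f_n,T_tv_0\rangle$ does not depend on $t$, and is almost surely non-zero. Hence $\delta_t$ is finite, and
\begin{equation}\label{e:delta}
\delta_t-\delta_s=(S_t-S_s)+(S_t^*-S_s^*).
\end{equation}

Let $I\subset[0,n]$ be an interval whose length is a positive multiple of $N$. Cut it into $N$ consecutive intervals of equal length, which we call its \emph{children}. Until the end of Section~\ref{ss:cross} we assume that $R>0$ satisfies
\begin{equation}\label{e:H}
\sigma(J)\le R\ \text{ for every child } J,\qquad |I|\,\omega(R/M)\le1 .
\end{equation}
By \eqref{e:w1} we have $|I|\,\omega(R)\le N^{-5}$. In particular, every child is $R$-tame and \eqref{e:w3} applies.

For a child $J=[s,s']$ let $O_J=2X_J(v_s)+2X_J^*(f_{s'})$. This bounds the oscillation of $S$ on $J$ and, by \eqref{e:delta}, the oscillation of $\delta$ on $J$. The vectors $v_s$ and $f_{s'}$ are independent of $A_{s+1},\dots,A_{s'}$, so Lemma~\ref{l:max} gives
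\[
\Prob\big(O_J>xR+4Z_J(R)\big)\le Ce^{-x/C}.
\]
Put $W=\sum_J(O_J-hR)_+$, the sum being over the children. By the last bound and \eqref{e:w2}, both $\Prob(W>0)$ and $\E W/R$ are at most $CNe^{-h/C}+4N^{-5}$. For large $N$, therefore,
\begin{equation}\label{e:W}
\Prob(W>0)\le N^{-4},\qquad \E W\le N^{-4}R .
\end{equation}

The alternative described in the introduction concerns the \emph{crossing event}
\[
\mC=\big\{\text{there are } u<u' \text{ in } I \text{ with } \delta_u\le2a \text{ and } \delta_{u'}>6hR\big\}.
\]

\subsection{Rare crossings: a coupling}

\begin{lemma}\label{l:couple}
Assume \eqref{e:H} and $\Prob(\mC)\le N^{-3}$. Let $b=11\lceil h\rceil hR$. Then for all $s\le t$ in $I$,
\[
\E\big(|\E(S_t-S_s\mid\mF_s)|-b\big)_+\le R/N .
\]
\end{lemma}

\begin{proof}
We may assume $s<t$. Let $(A_j')$ be an independent copy of $(A_j)$, and let $\mG_j=\sigma(A_i,A_i':i\le j)$. We construct inductively $(\mG_j)$-stopping times $\tau_m$ with values in $[s,t)\cup\{\infty\}$, starting from $\tau_1=s$. Given $\tau_1,\dots,\tau_m$, put
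\[
A_j^{(m)}=
\begin{cases}
A_j' & \text{if } j\le s \text{ or } j\in\{\tau_1+1,\dots,\tau_m+1\},\\
A_j & \text{otherwise.}
\end{cases}
\]
A superscript $(m)$ marks objects built from this sequence, with the same $v_0$, $f_n$ and $\ell$. Let $U_u^{(m)}=S_u-S_u^{(m)}$, and
\[
\tau_{m+1}=\min\big\{u:\ \tau_m+1<u<t,\ \ |U_u^{(m)}-U^{(m)}_{\tau_m+1}|>7hR\big\}.
\]
We set $\tau_{m+1}=\infty$ if there is no such $u$, and in particular if $\tau_m=\infty$.

For $j>s$, the choice between $A_j$ and $A_j'$ is $\mG_{j-1}$-measurable. So $A_j^{(m)}$ is $\mG_j$-measurable, and its conditional law given $\mG_{j-1}$ is the law of $A_j$. It follows that for each $m$ the sequence $(A_j^{(m)})_{j\ge1}$ has the same law as $(A_j)_{j\ge1}$, and is independent of $\mF_s$ and of $f_n$. In particular, $\Prob(\mC^{(m)})=\Prob(\mC)$, and $W^{(m)}$ satisfies \eqref{e:W}.

Consider the event $\tau_m=u$, where $u<t$. On it $A_j^{(m)}=A_j$ for all $j>u+1$. So at all times $u'\ge u+1$ the two sequences have the same $f_{u'}$ and the same $S^*_{u'}$. Given $\mG_u$ and $f_{u+1}$, the vectors $v_u$ and $v_u^{(m)}$ are fixed, while $A_{u+1}$ and $A_{u+1}'$ are independent and keep their laws. By \eqref{e:UI}, with conditional probability at least $c^2$,
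\begin{equation}\label{e:both}
\delta_{u+1}\le2a\quad\text{and}\quad\delta_{u+1}^{(m)}\le2a .
\end{equation}
Suppose that \eqref{e:both} holds and that neither $\mC$ nor $\mC^{(m)}$ occurs. Then $\delta_{u'}$ and $\delta_{u'}^{(m)}$ lie in $[0,6hR]$ for $u+1<u'\le t$. Subtracting the identities \eqref{e:delta} for the two sequences, we get
\[
|U_{u'}^{(m)}-U_{u+1}^{(m)}|
=\big|(\delta_{u'}-\delta_{u'}^{(m)})-(\delta_{u+1}-\delta_{u+1}^{(m)})\big|
\le6hR+2a\le7hR,
\]
and so $\tau_{m+1}=\infty$. Summing over $u$ gives
\[
\Prob(\tau_{m+1}<\infty)\le(1-c^2)\,\Prob(\tau_m<\infty)+2N^{-3}.
\]
From now on let $m=\lceil h\rceil$ and $U=U^{(m)}$. Iterating the last inequality, we obtain
\begin{equation}\label{e:fail}
\Prob(\tau_{m+1}<\infty)\le(1-c^2)^m+2c^{-2}N^{-3}\le CN^{-3}.
\end{equation}

Suppose that $\tau_{m+1}=\infty$ and $W=W^{(m)}=0$. The finite times $\tau_i$ cut $[s,t]$ into at most $m$ pieces $[\tau_i,\min(\tau_{i+1},t)]$. On the $i$-th piece $U=U^{(i)}$, because the sequences $A^{(m)}$ and $A^{(i)}$ agree up to time $\tau_{i+1}$. The first and last steps of a piece change $U$ by at most $2hR$ each. By the definition of $\tau_{i+1}$, the steps in between change it by at most $7hR$ in total. Thus $|U_t-U_s|\le b$.

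In all cases $|U_t-U_s|\le2NhR+W+W^{(m)}$. By \eqref{e:W} and \eqref{e:fail},
\[
\E\big(|U_t-U_s|-b\big)_+\le2NhR\cdot CN^{-3}+2N^{-4}R\le R/N .
\]
Finally, $S_t^{(m)}-S_s^{(m)}$ has mean zero and is independent of $\mF_s$. So $\E(U_t-U_s\mid\mF_s)=\E(S_t-S_s\mid\mF_s)$, and Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:diff}
Assume \eqref{e:H} and $\Prob(\mC)\le N^{-3}$. Then $\sigma(I)\le N^{1/r}R$.
\end{lemma}

\begin{proof}
Let $s<t$ be in $I$. Let $s=u_0<u_1<\dots<u_{N'}=t$ list $s$, $t$ and the endpoints of children lying between them, so that $N'\le N$. Put $H_i=\E(S_t-S_{u_i}\mid\mF_{u_i})$, and consider the martingale differences
\[
\Delta_i=\E(S_t\mid\mF_{u_i})-\E(S_t\mid\mF_{u_{i-1}})
=(S_{u_i}-S_{u_{i-1}})+H_i-H_{i-1}.
\]
Then $S_t-S_s=H_0+\sum_i\Delta_i$. As $|S_{u_i}-S_{u_{i-1}}|\le hR+W$, Lemma~\ref{l:couple} and \eqref{e:W} give $\E(|\Delta_i|-3b)_+\le3R/N$. So $\Delta_i$ is the sum of two $\mF_{u_i}$-measurable variables, one bounded by $3b$ and one of $L^1$ norm at most $3R/N$. Subtract from each its conditional expectation given $\mF_{u_{i-1}}$. Estimate the sum of the first parts in $L^2$, by orthogonality, and the sum of the second parts in $L^1$. We obtain
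\[
\E|S_t-S_s|\le(b+R)+3b\sqrt N+6R\le Ch^2\sqrt N\,R .
\]

It remains to pass to norms. Clearly $\xi(s,t)\ge S_t-S_s$. Conversely, given $v_s$ and $T_{s+1,t}$, by \eqref{e:QM} and \eqref{e:w3} we have $S_t-S_s\ge\xi(s+1,t)-3R$ with probability at least $c$. Hence
\[
c\,\E\big(\xi(s+1,t)-3R\big)_+\le\E|S_t-S_s| .
\]
Since $\xi(s,t)\le\xi(s+1,t)+\zeta_{s+1}+2R$, it follows that
\[
\E|\xi(s,t)|\le(1+c^{-1})\,\E|S_t-S_s|+7R\le Ch^2\sqrt N\,R .
\]
This is at most $N^{1/r}R$ for large $N$, because $r<2$.
\end{proof}

\subsection{Frequent crossings: an occupied scale}\label{ss:cross}

\begin{lemma}\label{l:cross}
Assume \eqref{e:H} and $\Prob(\mC)>N^{-3}$. Then there is a child $J$ such that $\sigma(J)>R/M$ and
\[
\Prob\big(2hR<\delta_u\le8hR\ \text{ for all } u\in J\big)\ge1/M .
\]
\end{lemma}

\begin{proof}
Call a child $J$ \emph{small} if $\sigma(J)\le R/M$; this property is not random. By \eqref{e:H} a small child is $(R/M)$-tame, so $\E O_J\le CR/M$ by Lemma~\ref{l:max}. By Markov's inequality, the sum of $O_J$ over the small children exceeds $hR$ with probability at most $CN^{-4}/h\le N^{-4}$. Using \eqref{e:W}, we see that the event
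\[
\mC\cap\{W=0\}\cap\Big\{\sum_{J\text{ small}}O_J\le hR\Big\}
\]
has probability at least $N^{-3}-2N^{-4}\ge N^{-4}$.

On this event, take $u<u'$ as in the definition of $\mC$. Let $u_2$ be the first time after $u$ with $\delta_{u_2}>6hR$. Let $u_1$ be the last time in $[u,u_2)$ with $\delta_{u_1}\le4hR$; it exists because $\delta_u\le2a\le2R$. Each step changes $\delta$ by at most $hR$, so $3hR<\delta\le7hR$ on $[u_1,u_2]$. Since $\delta_{u_2}-\delta_{u_1}>2hR$, the children that meet $[u_1,u_2]$ cannot all be small. On any child that meets $[u_1,u_2]$ we have $2hR<\delta\le8hR$.

Thus, with probability at least $N^{-4}$, these inequalities hold throughout some child that is not small. There are $N$ children, so for one of them the probability is at least $N^{-5}$.
\end{proof}

\subsection{Counting the scales}

Put $\eps_m=M^{-3(m+1)}$. The process $\delta$ is the same for all the intervals and scales in the next lemma.

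\begin{lemma}\label{l:count}
Let $l,m\ge0$ be integers, let $I\subset[0,n]$ have length $N^l$, and let $R>0$. If $\sigma(I)>R$ and $|I|\,\omega(R)\le\eps_m$, then there is $u\in I$ with
\[
\Prob(\delta_u\le R)\ge m/M .
\]
\end{lemma}

\begin{proof}
We use induction on $l$, for all $m$ and $R$ at once. If $l=0$, then $\omega(R/4)\le16\,\omega(R)\le1$. By \eqref{e:w3}, $\sigma(I)\le2\sup_j\E\zeta_j\le R$, so the hypotheses cannot hold.

Let $l\ge1$. The case $m=0$ is trivial, so let $m\ge1$. Put $R'=N^{-1/r}R$. By \eqref{e:w1}, every child $J$ satisfies
\[
|J|\,\omega(R')\le\eps_m,\qquad |J|\,\omega(R'/M)\le M^2\eps_m\le\eps_{m-1}.
\]
If $\sigma(J)>R'$ for some child $J$, the induction hypothesis for $(J,R',m)$ gives the claim, since $R'\le R$.

Otherwise \eqref{e:H} holds with $R'$ in place of $R$, because $|I|\,\omega(R'/M)\le NM^2\eps_m\le1$. As $\sigma(I)>N^{1/r}R'$, Lemma~\ref{l:diff} shows that the crossing event for $(I,R')$ has probability greater than $N^{-3}$. Let $J$ be the child provided by Lemma~\ref{l:cross}. It satisfies $\sigma(J)>R'/M$, so the induction hypothesis for $(J,R'/M,m-1)$ gives $u\in J$ with
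\[
\Prob(\delta_u\le R'/M)\ge(m-1)/M .
\]
For the same $u$, Lemma~\ref{l:cross} gives
\[
\Prob(2hR'<\delta_u\le8hR')\ge1/M .
\]
These two events are disjoint, and $8hR'\le R$ for large $N$. Hence $\Prob(\delta_u\le R)\ge m/M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:key}]
Let $m=M+1$, $C_*=N/\eps_m$ and $R=C_*\phi(|I|)$. Choose an interval $I'\supset I$ whose length is a power of $N$ and is at most $N|I|$. Take the horizon $n$ so that $I'\subset[0,n]$; the quantity $\sigma$ does not depend on $n$. By \eqref{e:w1},
\[
|I'|\,\omega(R)\le\frac{N}{C_*}\,|I|\,\omega(\phi(|I|))=\eps_m .
\]
If $\sigma(I')>R$, Lemma~\ref{l:count} would produce an event of probability greater than one. Therefore $\sigma(I)\le\sigma(I')\le R$.
\end{proof}

\appendix
\section{Examples and optimality}\label{a:ex}

\begin{example}\label{ex:2}
This is a variant of Kifer's example~\cite{Ki}. Let $D=\diag(e,e^{-1})$, let $P$ be the rotation by $\pi/2$, and let $A_j$ equal $D$ or $PD$, each with probability $1/2$. Since $P$ preserves no line, the single space condition holds with $k=1$. The union of the coordinate axes is invariant, so the spaces and measures conditions both fail.

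The axes containing $T_1e_1,T_2e_1,\ldots$ are independent and uniformly distributed. Hence $\Sigma_n=\log|T_ne_1|$, $n\ge1$, is a simple random walk with $\Sigma_1=1$, and $\log\|T_n\|=|\Sigma_n|$. So $n^{-1/2}(\log\|T_n\|-L_n)$ has a non-degenerate limit law. This rules out $p=2$ in Theorem~\ref{t:main}(a). Taking $\eps=n^{-1/2}$ rules out $q<2$ in Theorem~\ref{t:LD}. The limit law is not Gaussian, so our assumptions do not imply a central limit theorem.
\end{example}

\begin{example}
The following family is built from the distributions in \cite[Appendix~A]{GK}. Let $B$ and $B'$ be independent, each equal to $\diag(2,1/2)$ with probability $1/2$ and to a uniformly random rotation otherwise. Let $Q$ be independent of them. It exchanges the summands of $\R^2\oplus\R^2$ with probability $\alpha$, and is the identity otherwise. Fix $\alpha_0\in(0,1/2]$, and let $\bK$ consist of the laws of
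\[
Q\cdot\diag(x^{-1}B,\,xB')\in\SL(4,\R),\qquad 1\le x\le100,\quad \alpha_0\le\alpha\le1/2 .
\]
The union of the two planes is invariant, so the spaces condition fails for every $\bK^{*k}$.

A deterministic image of a subspace or of a measure is invariant under $A\tilde A^{-1}$ for all $A,\tilde A$ in the support. These matrices generate a group containing $\SL(2,\R)\times\SL(2,\R)$ and the exchange. This group preserves no proper subspace and no probability measure on $\RP^3$. So the single space and measures conditions hold, Theorems~\ref{t:main}(a) and~\ref{t:LD} apply, and $L_n$ grows linearly. In the counterexample of \cite{GK}, by contrast, $\alpha=0$ except at very sparse times.
\end{example}

For $g\in\SL(d,\R)$, let $g\bK$ be the set of laws of $gA$, where the law of $A$ lies in $\bK$.

\begin{prop}\label{p:opt}
Let $\bK$ be compact and satisfy the $1$-tail condition. The following are equivalent:
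\begin{enumerate}
\item[(i)] the single space condition holds with $k=1$;
\item[(ii)] for every $g\in\SL(d,\R)$, every sequence of laws from $g\bK$ and every unit vector $v$, almost surely $\log|T_nv|-L_n=o(n)$.
\end{enumerate}
\end{prop}

\begin{proof}
Condition (i) and the $1$-tail condition pass from $\bK$ to $g\bK$. So (i) implies (ii) by Theorem~\ref{t:main}.

Conversely, suppose that $AV=V'$ for $\mu$-a.e.\ $A$, where $\mu\in\bK$ and $V$ is proper. Fix $x>\int\log\|A\|\,d\mu$. Take $g_0\in\SO(d)$ with $g_0V'=V$, and take $g_1\in\SL(d,\R)$ acting on $V$ as multiplication by $e^{-x}$. Consider i.i.d.\ products of the matrices $g_1g_0A$, where $A$ has law $\mu$. They preserve $V$, and for a unit vector $v\in V$ almost surely
\[
\limsup_{n\to\infty}\frac1n\log|T_nv|\le\int\log\|A\|\,d\mu-x<0 .
\]
Since $L_n\ge0$, (ii) fails.
\end{proof}

\end{document}
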